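# PoleCan: Canonicalization of Point Clouds with Optimal Discontinuity Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonicalization of point clouds under rotations must jump somewhere, and the known continuous substitutes use a number of poses that grows with the cloud. We determine how small the jumps can be with a budget of $N$ poses. For clouds of at least $C_dN$ points in the unit ball of $\mathbb R^d$, the optimal worst-case jump in Earth Mover's Distance is $\Theta(N^{-1/\lfloor d/2\rfloor})$. The exponent is set by the rank of the rotation group rather than its dimension. In 3D the optimum is $\Theta(1/N)$, whereas averaging over a net of rotations guarantees $O(N^{-1/3})$. We attain this optimum with PoleCan, a deterministic extension of LexiCan whose extra cost is linear in the number of points and polynomial in $N$. Its guarantee holds at every cloud, including symmetric ones, under perturbations of size $1/\mathrm{poly}(N)$.

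## 1 Introduction

Canonicalization makes a network rotation invariant by placing each input in a standard pose. No choice of pose is continuous (Dym et al., 2024; Baker et al., 2024), so nearly identical inputs can reach the network in very different orientations.

Sanchez et al. (2026) measure these jumps in Earth Mover's Distance (EMD) and propose LexiCan to mitigate them. LexiCan aligns a *pole* with the vertical axis and then fixes the remaining planar rotation. It is exactly invariant and locally Lipschitz almost everywhere. As its authors point out, this does not control lower-dimensional families such as molecules, and they observe jumps along the torsion of $\mathrm{H_2O_2}$.

We ask how far the jumps can be reduced at *every* input if the network may be evaluated on $N$ poses. Canonicalizing and then averaging over $N$ evenly spread elements of the group $G$ gives jumps $O(N^{-1/\dim G})$. To our knowledge, no better worst-case bound independent of the cloud size was known, and no lower bound on the rate. Our contributions are the following.

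1. **Optimal jump in every dimension.** For $\mathrm{SO}(d)$ and $\mathrm O(d)$, we prove matching bounds of order $N^{-1/\lfloor d/2\rfloor}$ (Theorem 1). Jumps of size $\varepsilon$ therefore cost $\Theta(\varepsilon^{-\lfloor d/2\rfloor})$ poses, in place of $\varepsilon^{-d(d-1)/2}$.

2. **Continuous poles.** In 3D, twenty weighted poles make the pole step continuous, whatever the size and symmetry of the cloud (Theorem 2). Only the planar step has to jump.

3. **Efficient and robust algorithm.** PoleCan attains the optimal 3D rate in polynomial time, with a stability bound independent of the number of points (Theorem 3).

## 2 Related Work

**Frames.** Frame averaging uses several poses per input (Puny et al., 2022; Ma et al., 2024). Weighted frames can be exactly continuous (Pozdnyakov and Ceriotti, 2023; Dym et al., 2024). The rotation frames of Dym et al. use on the order of $n^{d-1}$ poses for $n$ points.

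**Topological antecedents.** The closest earlier work is by Burago et al. (2010), on continuous fields of convex bodies over large Grassmannians. They show that some body is nearly invariant under a maximal torus. They also show, using maps of Floyd and Hsiang–Hsiang, that in odd dimensions and dimension four no body need be nearly round. Our lower bound is a quantitative relative of their torus theorem. Our upper bound shows that the torus is the only obstruction, in every dimension and in the presence of symmetric inputs. It rests on two theorems of Oliver (1976a,b). Appendix A gives further credits.

## 3 Preliminaries

Fix $d\ge2$, let $r=\lfloor d/2\rfloor$, and let $G$ be $\mathrm{SO}(d)$ or $\mathrm O(d)$ with the operator-norm metric. Implicit constants depend only on $d$.

Let $\Lambda$ be a set of $q$ labels. A *cloud* is a multiset $P=\{(x_i,a_i)\}_{i=1}^n$ in $\mathbb R^d\times\Lambda$ with $\sum_i x_i=0$ and $\|x_i\|\le1$. Permutations are thus already factored out. Let $\mathcal X_n$ be the set of $n$-point clouds and $\mathcal X=\bigcup_n\mathcal X_n$.

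We write $W$ for the 1-Wasserstein distance between probability measures on any metric space. EMD is $W$ between the empirical measures of two clouds, with ground distance $\min(\|x-y\|,2)$ for equal labels and $2$ otherwise. Then
$$\mathrm{EMD}(gP,gP')=\mathrm{EMD}(P,P')\le2,\qquad \mathrm{EMD}(gP,hP)\le\|g-h\|.\tag{1}$$
For a probability measure $\nu$ on a group, $\nu\cdot x$ denotes the law of $gx$ when $g\sim\nu$.

**Definition 1 (Canonicalization with $N$ poses).** *An $N$-canonicalization assigns to each cloud $P$ a probability measure $\mathcal C(P)$ on at most $N$ clouds of the orbit $G\cdot P$, with $\mathcal C(gP)=\mathcal C(P)$ for all $g\in G$. Its jump on $\mathcal X_n$ is*
$$J_n(\mathcal C)=\sup_{P\in\mathcal X_n}\ \limsup_{P'\to P,\ P'\in\mathcal X_n}W\bigl(\mathcal C(P),\mathcal C(P')\bigr).$$

The case $N=1$ is ordinary canonicalization. Frames and weighted frames of size $N$ are also covered. A network $f$ yields the invariant model $P\mapsto\int f\,d\mathcal C(P)$. By Kantorovich duality, $W(\mathcal C(P),\mathcal C(P'))$ is the largest change of this model over all $f$ that are 1-Lipschitz in EMD.

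## 4 Optimal Jumps in Every Dimension

**Theorem 1 (Optimal jump).** *There are constants $c_d,C_d>0$ such that the following hold for both groups, every label set and every $N\ge1$.*

*(a) If $n\ge C_dN$, every $N$-canonicalization has $J_n(\mathcal C)\ge c_dN^{-1/r}$.*

*(b) There are an $N$-canonicalization, consisting of $N$ equally weighted poses with repetition allowed, and a number $\delta>0$ such that clouds of any sizes satisfy*
$$\mathrm{EMD}(P,P')\le\delta\quad\Longrightarrow\quad W\bigl(\mathcal C(P),\mathcal C(P')\bigr)\le C_dN^{-1/r}.$$

All proofs are in Appendix B. For (a), a Borsuk–Ulam argument forces the poses of some cloud to spread along an $r$-dimensional torus. For (b), we confine the poses of every cloud to a bounded number of cosets of tori.

**The range of $n$.** The hypothesis in (a) is necessary up to its constant. The compact space $\mathcal X_n/G$ has dimension at most $dn$, so it has arbitrarily fine open covers of multiplicity at most $dn+1$. Align the input to one reference cloud per cover element, and weight these poses by a partition of unity. This gives arbitrarily small jumps once $N>dn$.

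## 5 PoleCan: Stable Canonicalization of 3D Point Clouds

### 5.1 Continuous Selection of Poles

Let $\sigma$ be a probability measure on $S^2$. Draw a pole $p\sim\sigma$, and apply to $P$ a uniformly random rotation taking $p$ to $e_3$. Denote the resulting law by $\sigma\star P$. For $g\in\mathrm{SO}(3)$,
$$(g\sigma)\star(gP)=\sigma\star P,\qquad W(\sigma\star P,\sigma'\star P')\le W(\sigma,\sigma')+\mathrm{EMD}(P,P').\tag{2}$$
The inequality holds because the shortest rotation taking $p'$ to $p$ has distance $\|p-p'\|$ from the identity.

**Theorem 2 (Twenty poles suffice).** *For every $n$, there is a continuous $\mathrm O(3)$-equivariant map $P\mapsto\sigma_P$ from the clouds in $\mathcal X_n$ with a nonzero point to probability measures on $S^2$ with at most $20$ atoms. For $G=\mathrm{SO}(3)$ and $N\ge20$, some $N$-canonicalization has $J_n\le\pi/\lfloor N/20\rfloor$.*

In particular, a continuous network that is invariant only under rotations about the vertical axis becomes continuous and $\mathrm{SO}(3)$-invariant with twenty evaluations.

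### 5.2 Algorithm for Computing the Canonicalization

Theorems 1 and 2 give no running time or modulus of continuity. To obtain both, we compute poles from an equivariant feature of fixed dimension. We count real operations at unit cost, including trigonometric functions and algebraic problems of constant size.

**Lemma 1 (Nonvanishing feature).** *There is a finite-dimensional orthogonal representation $V$ of $\mathrm{SO}(3)$ without nonzero fixed vectors that has the following property. For all $q$ and $N\ge2$, there are $\gamma\ge(qN)^{-O(1)}$ and an equivariant map $v:\mathcal X\to V$ such that:*

1. *$v$ is $(qN)^{O(1)}$-Lipschitz in EMD;*
2. *$\|v(P)\|\ge\gamma$, unless the orbit of $P$ has diameter $O(1/N)$;*
3. *$v(P)$ can be computed to within $\gamma/(4N)$ in $n(qN)^{O(1)}$ operations.*

The feature is built by lexicographic minimization on polynomially many shifted grids. At least one shift is stable, and the results are merged in a binary tree that never cancels a nonzero input.

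**Lemma 2 (Poles from a feature).** *There are a constant $K$ and a Lipschitz equivariant map $u\mapsto\sigma_u$ from the unit sphere of $V$ to probability measures on $S^2$ with at most $K$ atoms. It is computable in constant time.*

> **Algorithm 1: PoleCan** for $\mathrm{SO}(3)$ and $N\ge K$
>
> 1. Replace $P$ by its LexiCan form.
> 2. Compute $\tilde v$ with $\|\tilde v-v(P)\|\le\gamma/(4N)$.
> 3. If $\|\tilde v\|<\gamma/4$, return $P$.
> 4. Otherwise, for each atom $p$ of $\sigma_{\tilde v/\|\tilde v\|}$, align $p$ with $e_3$. Return $\lfloor N/K\rfloor$ equally spaced rotations of the aligned cloud about $e_3$, sharing the weight of $p$ equally.

For $\mathrm O(3)$, average the outputs for $P$ and $-P$, with $\lfloor N/2\rfloor$ poses each. For either group, return the LexiCan form alone if $N<2K$.

### 5.3 Robustness of the PoleCan Algorithm

**Theorem 3 (Robustness at every cloud).** *There is an absolute constant $C$ such that, for both groups and $N\ge2$, PoleCan is an $N$-canonicalization satisfying*
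$$W\bigl(\mathcal C(P),\mathcal C(P')\bigr)\le\frac CN+(qN)^C\,\mathrm{EMD}(P,P')\qquad\text{for all }P,P'\in\mathcal X.$$
*It uses at most two calls to LexiCan and $n(qN)^C$ further operations.*

Thus rotating any cloud and storing it with $O(\log(qN))$ bits per coordinate changes the output by $O(1/N)$. By Theorem 1(a), the term $C/N$ is optimal up to its constant.

## 6 Conclusion and Future Work

The cost of suppressing canonicalization jumps is governed by the rank of the rotation group. In 3D it is linear in the inverse jump size, and an efficient algorithm attains it. The results are theoretical. PoleCan uses finitely many absolute constants, including the coefficients of one polynomial map, whose existence we prove without computing them. We also do not analyze roundoff inside the algorithm. A practical version, and a polynomial stability bound for $d\ge4$, remain open.

## Appendix A Additional Related Work

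**Discontinuity and averaging.** Lower bounds on jump sizes from Borsuk–Ulam theorems go back to Dubins and Schwarz (1981). Smoothing a discontinuous map into a measure-valued one is also used by Adams et al. (2025). Sverdlov et al. (2026) relate discontinuity to generalization. Klintebäck et al. (2026) compare quadrature with random augmentation.

**Equivariant constructions.** Burago et al. (2010) construct continuous fields of polyhedra with at most 24 vertices, a precursor of Theorem 2 for free actions. They also merge nonzero features, with growing degree, and leave moduli of continuity unexplored. The space $Z_0$ in B.5 is, as we recall it, the complex behind Oliver's (1979) fixed-point-free action of $\mathrm{SO}(3)$ on a disk. We claim no novelty for Lemma 7 and prove it for completeness.

## Appendix B Proofs of Technical Results

### B.1 Cited results

We use the correctness of LexiCan, the slice theorem and Smith theory (Bredon, 1972), and the following facts.

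- **(F1)** A compact Lie group with nonabelian identity component acts smoothly on some closed disk with no point fixed by the whole group (Oliver, 1976a).
- **(F2)** The orbit space of a smooth action of a compact Lie group on a disk is contractible (Oliver, 1976b).
- **(F3)** Let $p:X\to Y$ be a continuous surjection of compact metric absolute neighborhood retracts (ANRs) with contractible fibers. For each $\tau>0$, there is a continuous $s:Y\to X$ with $\mathrm{dist}(p(s(y)),y)\le\tau$ for all $y$ (Lacher, 1969; Haver, 1975). For a compact Lie group $H$, orbit spaces of products of compact smooth $H$-manifolds, with boundary allowed, are ANRs (tom Dieck, 1979, §5.2).
- **(F4)** A compact smooth $H$-manifold is a finite $H$-CW complex (Illman, 1983). By extension over cells, it maps equivariantly to any $H$-space $Z$ whose fixed set $Z^L$ is weakly contractible for each stabilizer $L$ of the manifold.
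- **(F5)** There is $\epsilon_0>0$ with the following property. If $S=S^{-1}\subset\mathrm{SO}(3)$ meets every $\epsilon_0$-ball and $0<\varepsilon\le1/2$, then every rotation is within $\varepsilon$ of a product of $O(\log^4(1/\varepsilon))$ elements of $S$. The constant is absolute (Solovay–Kitaev; see Dawson and Nielsen, 2006).
- **(F6)** A list of $s$ real polynomials of degree at most $e$ in ten variables has $O((se)^{10})$ sign patterns (Pollack and Roy, 1993).

### B.2 The lower bound

Write $\mathbb R^d=\mathbb C^r\oplus\mathbb R^{d-2r}$. Let $\pi_l$ project onto the complex coordinate line $\mathbb Ce_l$, and let $T=(S^1)^r\subset G$ act coordinatewise. The torus $T$ also acts freely on $\Omega_m=(S^{2m-1})^r$. We first build clouds parametrized by $\Omega_m$ that have almost no approximate symmetries.

**Lemma 3 (Rigid family).** *There are $A,a>0$, depending only on $d$, such that for $n\ge Am$ there is a continuous $T$-equivariant map $\omega\mapsto P_\omega$ from $\Omega_m$ to single-label clouds in $\mathcal X_n$ with the following property. If $g\in\mathrm O(d)$ and*
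$$\mathrm{EMD}(gP_\omega,P_\omega)\le\delta,\qquad 0<\delta\le am^{-1/r},$$
*then $g$ is within $A\delta$ of the identity or, for odd $d$, of the reflection in the last coordinate.*

*Proof.* **Construction.** Put $b=4r+3$ and $M=4(b+1)rm$. Choose $\rho_1,\dots,\rho_M\in[0.18/\sqrt r,\,0.2/\sqrt r]^r$ with pairwise distances at least a constant times $m^{-1/r}$.

Read $\omega_l\in\mathbb C^m$ as a nonzero polynomial of degree less than $m$. The $m$-th smallest of $|\omega_l(1)|,\dots,|\omega_l(M)|$ is positive and continuous in $\omega$. By compactness it is at least some $\theta>0$. Set
$$u_{jl}=\frac{\omega_l(j)}{\max(\theta,|\omega_l(j)|)},\qquad x_j=(\rho_{jl}u_{jl})_{l=1}^r.$$
Call $j$ *good* if $|u_{jl}|=1$ for all $l$. At most $rm$ indices are bad.

Block $j$ consists of the $4r$ *markers* $i^s\frac{l}{4r}u_{jl}e_l$, for $0\le s\le3$ and $1\le l\le r$, together with
$$3x_j,\qquad 4ix_j,\qquad -(3+4i)x_j.$$
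Each block has $b$ points, has sum zero and lies in the unit ball. For $n\ge bM$, form $P_\omega$ from $\lambda=\lfloor n/(bM)\rfloor\ge n/(2bM)$ copies of each block, with the remaining points at the origin. This map is continuous and equivariant.

In a good block, the markers of line $l$ have norm $l/(4r)$. The other three points have norms in $[0.54,0.6]$, $[0.72,0.8]$ and $[0.9,1]$. These $r+3$ *types* are separated from each other, and from the origin, by constant gaps in norm.

**Rigidity.** Choose a bijection $y\mapsto y'$ of $P_\omega$ for which $\|gy-y'\|$ has mean at most $\delta$. At most $n/(4b)\le\lambda M/2$ points have $\|gy-y'\|>4b\delta$. At most $b\lambda rm$ points are matched into bad blocks, and at most $\lambda rm$ copies are bad. Together these affect at most $3\lambda M/4$ of the $\lambda M$ copies.

Hence, if $a$ is small, there is a good $j$ such that $g$ sends each point of block $j$ to within $4b\delta$ of a point of the same type in a good block.

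The markers give $(\mathrm{Id}-\pi_l)g\pi_l=O(\delta)$ for each $l$. Consequently
$$\pi_lgx=g\pi_lx+O(\delta)\qquad(x\in\mathbb C^r,\ \|x\|\le1).\tag{3}$$
We also have $gx_j=x_{j'}+O(\delta)$ for some good $j'$. Applying $\pi_l$ and taking norms gives $\rho_{j'}=\rho_j+O(\delta)$, so $j'=j$ if $a$ is small. In the same way, $g(ix_j)=ix_j+O(\delta)$.

By (3), $g$ moves $\pi_lx_j$ and $i\pi_lx_j$ by $O(\delta)$. These $2r$ vectors form a real orthogonal basis of $\mathbb C^r$, with lengths bounded below. So $g=\mathrm{Id}+O(\delta)$ on $\mathbb C^r$. For odd $d$, orthogonality determines $g$ on the last basis vector up to sign and $O(\delta)$. ∎

**Lemma 4 (Borsuk–Ulam for tori).** *Let $\chi_1,\dots,\chi_s$ be nontrivial characters of $T$, with $s<m$. Continuous functions $F_i:\Omega_m\to\mathbb C$ satisfying $F_i(t\omega)=\chi_i(t)F_i(\omega)$ have a common zero.*

*Proof.* This is the standard Euler class argument. The $F_i$ form a section of a sum of line bundles over $(\mathbb{CP}^{m-1})^r$. Its Euler class is a product of $s$ nonzero linear forms in $\mathbb Q[y_1,\dots,y_r]/(y_1^m,\dots,y_r^m)$. This product is nonzero because $s<m$. ∎

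*Proof of Theorem 1(a).* The map $G\to G/T$ is a smooth principal bundle over a compact base. Fix a right-$T$-invariant partition of unity $\beta_1,\dots,\beta_h$ on $G$, and Lipschitz maps $\theta_\alpha:\operatorname{supp}\beta_\alpha\to T$ with $\theta_\alpha(gt)=\theta_\alpha(g)t$.

For an integer $k\ge1$, put $m=h(2k+1)^r$ and assume $n\ge Am$. Put $\delta=c/k$, with $c$ so small that $2\delta\le am^{-1/r}$ and $2A\delta\le1/k$. Suppose that $J_n(\mathcal C)<\delta/2$.

**Smoothing.** Cover $\Omega_m$ by finitely many $T$-invariant open sets $U_i\ni\omega_i$ on which $W(\mathcal C(P_\omega),\mathcal C(P_{\omega_i}))<\delta/2$. Take a subordinate invariant partition of unity $\psi_i$, and set
$$\mu_\omega=\sum_i\psi_i(\omega)\,\mathcal C(P_{\omega_i}).$$
By convexity, $W(\mu_\omega,\mathcal C(P_\omega))<\delta/2$.

For $\omega\in U_i$, the orbits of $P_\omega$ and $P_{\omega_i}$ are within $\delta/2$. So for each atom $Q$ of $\mathcal C(P_{\omega_i})$, there is a probability measure $\kappa_{\omega,Q}$ on $G$ with Haar density proportional to $(\delta-\mathrm{EMD}(gP_\omega,Q))_+$. Let $\nu_\omega=\int\kappa_{\omega,Q}\,d\mu_\omega(Q)$. Its density $p_\omega(g)$ is jointly continuous and satisfies $p_{t\omega}(g)=p_\omega(gt)$.

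**Every $\nu_\omega$ is concentrated.** By Markov's inequality, at least half of $\mu_\omega$ lies within $\delta$ of the atoms $g_1P_\omega,\dots,g_NP_\omega$ of $\mathcal C(P_\omega)$. If $Q$ is within $\delta$ of $g_sP_\omega$, then $\kappa_{\omega,Q}$ is supported where $\mathrm{EMD}(g_s^{-1}gP_\omega,P_\omega)\le2\delta$. By Lemma 3, at least half of $\nu_\omega$ lies in $2N$ balls of radius $1/k$.

**Some $\nu_\omega$ is spread out.** For each $\alpha$ and each nontrivial character $\chi$ with frequencies in $[-k,k]^r$, set
$$F_{\alpha,\chi}(\omega)=\int\beta_\alpha(g)\,\chi(\theta_\alpha(g))\,d\nu_\omega(g).$$
There are fewer than $m$ such functions, and $F_{\alpha,\chi}(t\omega)=\overline{\chi(t)}F_{\alpha,\chi}(\omega)$. By Lemma 4 they vanish at a common $\omega$.

Let $\mathcal K$ be the product Fejér kernel of degree $k$ on $T$. It is nonnegative, has mean one, and is at least $c'k^r$ within distance $c'/k$ of the identity. For every $t\in T$,
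$$\int\beta_\alpha(g)\,\mathcal K(\theta_\alpha(g)t^{-1})\,d\nu_\omega(g)=\int\beta_\alpha\,d\nu_\omega\le1.$$
The image of a $1/k$-ball under $\theta_\alpha$ is covered by $O(1)$ balls of radius $c'/k$. Summing over $\alpha$, every $1/k$-ball of $G$ has $\nu_\omega$-measure at most $C'k^{-r}$.

The two bounds give $1/2\le2C'Nk^{-r}$. This fails for $k=\lceil(8C'N)^{1/r}\rceil$, and for that $k$ we have $m=O(N)$. Hence $J_n(\mathcal C)\ge c/(2k)$ whenever $n\ge C_dN$. ∎

### B.3 Reduction to tori

**Lemma 5 (Boundedly many tori).** *For each compact Lie group $H$ there is a number $K(H)$ with the following property. Let $B$ be a closed ball about $0$ in any finite-dimensional orthogonal representation of $H$, and let $\tau>0$. There is a continuous invariant map $x\mapsto\mu_x$ from $B$ to probability measures on $B$ such that, for each $x$,*
$$W(\mu_x,\nu\cdot x)\le\tau$$
*for some probability measure $\nu$ supported on at most $K(H)$ cosets of tori in $H$. The trivial group counts as a torus.*

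*Proof.* We use induction on the dimension of $H$, and then on its number of components. If the identity component is abelian, take $\nu$ to be Haar measure and $\mu_x=\nu\cdot x$.

Otherwise, fix a disk $\mathbb D$ as in (F1). By the slice theorem, $\mathbb D$ has a finite invariant open cover by sets $U_i$ with equivariant maps $\phi_i:U_i\to H/H_i$, where each $H_i$ is a proper closed subgroup. Let $\psi_i$ be a subordinate invariant partition of unity. These choices depend only on $H$. Put $K(H)=\sum_iK(H_i)$.

**With an auxiliary point of the disk.** Let $\mu^i$ be the map given by induction for $H_i$, $B$ and $\tau/2$. Define
$$\tilde\mu(x,z)=\sum_i\psi_i(z)\,\mu^i_{g_i^{-1}x},\qquad\text{where }\phi_i(z)=g_iH_i.$$
This is well defined because $\mu^i$ is $H_i$-invariant. It is continuous because $H\to H/H_i$ has local sections. It is invariant under the diagonal action on $B\times\mathbb D$. Translates of cosets of tori are again cosets of tori. So $\tilde\mu(x,z)$ is within $\tau/2$ of some $\nu\cdot x$ with $\nu$ supported on $K(H)$ such cosets.

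**Choosing the auxiliary point.** The projection $(B\times\mathbb D)/H\to B/H$ has fiber $\mathbb D/H_x$ over the orbit of $x$, where $H_x$ is the stabilizer. This fiber is contractible by (F2). By (F3), there is a continuous map $s$ such that $s([x])$ has a representative $(x',z)$ with $\|x'-x\|\le\tau/2$.

Put $\mu_x=\tilde\mu(s([x]))$. This is continuous and invariant. It is within $\tau/2$ of some admissible $\nu\cdot x'$, hence within $\tau$ of $\nu\cdot x$. ∎

### B.4 The upper bound

We pass from clouds to finitely many features using Bernstein polynomials. Fix $k\ge1$. Draw a uniform point $(x,a)$ of $P$, and replace each coordinate $x_l$ by the mean of $k$ independent signs of expectation $x_l$. The law of the result is a probability vector $\Phi(P)\in[0,1]^D$, where $D=q(k+1)^d$. Each entry is an average over $P$ of a label indicator times a polynomial of degree at most $dk$.

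**Lemma 6 (Finite features).** *For all clouds $P,P'$,*
$$\|\Phi(P)-\Phi(P')\|_\infty\le dk\,\mathrm{EMD}(P,P'),\qquad \mathrm{EMD}(P,P')\le2\sqrt{d/k}+D\|\Phi(P)-\Phi(P')\|_\infty.$$

*Proof.* Moving $x$ to $y$ changes the law of the signs by at most $k\|x-y\|_1/2$ in total variation. A change of label changes each probability by at most $1$. This gives the first bound.

The random replacement moves a point by at most $\sqrt{d/k}$ in expectation. On a space of diameter at most $2$, $W$ is at most the $\ell_1$ distance. This gives the second bound. ∎

*Proof of Theorem 1(b).* Put $\varepsilon=N^{-1/r}$, and choose $k$ with $2\sqrt{d/k}\le\varepsilon$. Let $\Psi(P)$ list the tensors $\frac1n\sum_{a_i=a}x_i^{\otimes j}$ for $a\in\Lambda$ and $0\le j\le dk$. This is a Lipschitz equivariant map into a ball $B$ of an orthogonal representation that does not depend on $n$. Since $\Phi$ is a linear function of $\Psi$, there is $L$ with
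$$\mathrm{EMD}(P,P')\le\varepsilon+L\|\Psi(P)-\Psi(P')\|.\tag{4}$$

Apply Lemma 5 with $\tau=\varepsilon/L$. Choose a representative $P$ of each orbit, take the measure $\nu$ supplied for $\Psi(P)$, and set $\mathcal C_0=\nu\cdot P$ on that orbit.

Any coupling of the images of $\mathcal C_0(P)$ and $\mathcal C_0(P')$ under $\Psi$ lifts to a coupling of the measures themselves. So (4) gives
$$W(\mathcal C_0(P),\mathcal C_0(P'))\le3\varepsilon+L\,W(\mu_{\Psi(P)},\mu_{\Psi(P')}).$$
By uniform continuity of $\mu$ on $B$, this is at most $4\varepsilon$ whenever $\mathrm{EMD}(P,P')\le\delta$, for some $\delta>0$.

**Discretization.** Each coset of a torus in $G$ lies in a set $gTg'$, which is isometric to $T$. By concatenating $K(G)$ space-filling curves, we cover the support of $\nu$ by a $1/r$-Hölder curve $\zeta:[0,1]\to\mathbb R^{d\times d}$ with constant $O(1)$.

Lift $\nu$ to $[0,1]$ by $g\mapsto\min\zeta^{-1}(g)$. Cut the lift into $N$ consecutive pieces of mass $1/N$, splitting atoms if needed. Their supports have diameters $\ell_j$ with $\sum_j\ell_j\le1$. Collapse each piece to a point of its support and apply $\zeta$. By concavity, this moves $\nu$ by
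$$O\Bigl(\frac1N\sum_j\ell_j^{1/r}\Bigr)=O(N^{-1/r}).$$
By (1), the resulting $N$-canonicalization is everywhere within $O(\varepsilon)$ of $\mathcal C_0$. ∎

### B.5 A universal space of axes

From now on $G=\mathrm{SO}(3)$. Its proper closed subgroups are, up to conjugacy, the cyclic groups $C_m$, the dihedral groups $D_m$ of order $2m$, $\mathrm{SO}(2)$, $\mathrm O(2)$, and the polyhedral groups $\mathrm{Tet}$, $\mathrm{Oct}$, $\mathrm{Ico}$. An *axis* is a point of $\mathbb{RP}^2$.

**Lemma 7 (Universal space).** *There is a compact metrizable $G$-space $Z$ with $Z^G=\emptyset$ such that $Z^H$ is weakly contractible for every proper closed subgroup $H$. It has a continuous equivariant map to probability measures on at most ten axes.*

*Proof.* A *cross* is an unordered triple of perpendicular axes. The crosses form $G/\mathrm{Oct}$. In the coordinates of a cross $c$, let $\Gamma_c$ consist of the axes $[x_1:x_2:x_3]$ whose two smallest absolute coordinates are equal. This graph joins the three axes of $c$ to its four body diagonals by twelve arcs.

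Let $E=\{(c,\ell):\ell\in\Gamma_c\}$, and let $Z_0$ be the double mapping cylinder of
$$\mathbb{RP}^2\longleftarrow E\longrightarrow G/\mathrm{Oct}.$$
Fixed sets of $Z_0$ are the double mapping cylinders of the corresponding fixed sets. We show that $Z_0^H$ is weakly contractible for proper, non-icosahedral $H$.

**$H$ is tetrahedral or octahedral.** It fixes one cross and no axis, so $Z_0^H$ is a point.

**$H$ preserves an axis $a$ and contains a rotation of order at least three about it.** Then $a$ is the only fixed axis. It is an axis or body diagonal of every fixed cross. So $Z_0^H$ is a cone with apex $a$.

**$H=D_2$, with axes $a_1,a_2,a_3$.** The fixed crosses are $c_0=\{a_1,a_2,a_3\}$ and the crosses $c_i$ obtained by turning $c_0$ through $45^\circ$ about $a_i$. Face diagonals do not lie in $\Gamma_c$. Hence $Z_0^H$ is the tree formed by the three paths $c_0,a_i,c_i$.

**$H=C_2$, with axis $a$.** The fixed axes are $a$ and the circle $L$ of axes perpendicular to $a$. There are two families of fixed crosses.

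The crosses containing $a$ form a circle $R$, and for them $\Gamma_c^H$ consists of the three axes of $c$. Together with the fixed axes, they give the mapping cylinder of the double cover $L\to R$, with a cone attached along $R$. This space is contractible.

For the other crosses, $a$ is a face diagonal, say $[0:1:-1]$. Then $\Gamma_c^H$ is the arc $\{[1:s:s]:|s|\le1\}$. Over this family, $E^H\to(G/\mathrm{Oct})^H$ is an interval bundle and so a homotopy equivalence. Attaching this part does not change the homotopy type.

**$H$ is trivial.** The fiber $\Gamma_c$ is connected, so $\pi_1(E)\to\pi_1(G/\mathrm{Oct})$ is onto. Its preimage in $S^2$ is also connected, so it contains a loop generating $\pi_1(\mathbb{RP}^2)$. This loop is trivial in $G/\mathrm{Oct}$. Van Kampen's theorem now gives $\pi_1(Z_0)=0$.

The group $\mathrm{Oct}$ is transitive on the arcs of $\Gamma_c$. Thus $E$ is the double mapping cylinder of $G/D_4\leftarrow G/C_2\to G/D_3$, where the coverings have degrees $4$ and $3$.

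For finite $F$, the manifold $G/F$ has $H_3=\mathbb Z$ and $H_2=0$. Its $H_1$ is the abelianization of the preimage of $F$ in $\mathrm{SU}(2)$. For $F=C_2,D_3,D_4,\mathrm{Oct}$, this group has order $4,4,4,2$. By transfer, the threefold covering is onto on $H_1$, hence bijective. Mayer–Vietoris gives
$$|H_1(E)|=4,\qquad H_2(E)=0,\qquad H_3(E)=\mathbb Z^2/\langle(4,-3)\rangle,$$
with no higher homology.

The map $H_3(E)\to H_3(G/\mathrm{Oct})$ is $(x,y)\mapsto3x+4y$, an isomorphism. The map $H_1(E)\to H_1(\mathbb{RP}^2)\oplus H_1(G/\mathrm{Oct})$ is onto because $H_1(Z_0)=0$. It is bijective because both groups have order $4$. A second use of Mayer–Vietoris shows that $Z_0$ is acyclic, so it is weakly contractible by the Hurewicz theorem.

**Adding icosahedral symmetry.** Floyd and Richardson (1959) give a finite acyclic 2-complex $Y$ on which $\mathrm{Ico}\cong A_5$ acts simplicially without a fixed point. Subdivide $Y$ so that fixed sets are subcomplexes.

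If a group of prime order $p$ acts in this way on a finite acyclic complex $Y'$ of dimension at most two, its fixed set $F$ is acyclic. Indeed, $F$ is $\mathbb F_p$-acyclic by Smith theory, $H_2(F)\subset H_2(Y')=0$, and $H_1(F)\cong H_2(Y',F)$ is free. Proper subgroups $H$ of $A_5$ are solvable, so induction along a composition series shows that each $Y^H$ is acyclic.

Extension over cells gives an $\mathrm{Ico}$-map $Y\to Z_0$. Let $Z$ be the double mapping cylinder of
$$Z_0\longleftarrow G\times_{\mathrm{Ico}}Y\longrightarrow G/\mathrm{Ico}.$$
Clearly $Z^G=\emptyset$. Since $\mathrm{Ico}$ is its own normalizer, $Z^{\mathrm{Ico}}$ is a point.

For proper, non-icosahedral $H$, the right-hand map on $H$-fixed sets is a bundle with acyclic fibers over each component. It is therefore a homology isomorphism and is onto on fundamental groups. Since $Z_0^H$ is weakly contractible, $Z^H$ is acyclic and simply connected.

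Finally, send an axis to its point mass, a cross to the uniform measure on its three axes, and a point of $G/\mathrm{Ico}$ to the uniform measure on its six fivefold axes. Linear interpolation along the cylinders uses at most $1+3+6$ axes. ∎

*Proof of Theorem 2.* The group $\mathfrak S_n\times\mathrm O(3)$ acts on the manifold $S^{3n-1}\times\Lambda^n$ of normalized ordered configurations. Let it act on $Z$ through $(\pi,g)\mapsto\det(g)g$.

The image of a stabilizer permutes the finite nonempty set of axes through the nonzero points, so it is a proper subgroup of $G$. By (F4) and Lemma 7, there is an equivariant map to $Z$. Precompose it with normalization, map to ten axes, and split each axis equally between its two poles. This defines $\sigma_P$.

By (2), $\sigma_P\star P$ is invariant and continuous. It extends continuously to clouds at the origin. Choose one representative per orbit, and replace each circle of rotations by $m=\lfloor N/20\rfloor$ equally spaced ones. This changes each output by at most $\pi/(2m)$, so the jump is at most $\pi/m$. ∎

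### B.6 Construction and analysis of PoleCan

**Lemma 8 (Merging without cancellation).** *Every finite-dimensional orthogonal representation $V_0$ of $G$ without nonzero fixed vectors is contained in another such representation $V$ that admits a Lipschitz equivariant map*
$$\mathsf M:V\oplus V\to V,\qquad\|\mathsf M(y)\|\ge\|y\|.$$

*Proof.* Given $z_0\in Z$, choose a continuous function $f$ on $Z$ that is not constant on the orbit of $z_0$. By the Peter–Weyl theorem, there is a nontrivial irreducible representation $\varrho$ for which $z\mapsto\int f(g^{-1}z)\varrho(g)\,dg$ is nonzero at $z_0$. This map is equivariant for left multiplication on matrices.

By compactness, finitely many such maps have no common zero. Let $V$ be the sum of their targets and $V_0$. We obtain an equivariant map $Z\to V\setminus\{0\}$.

The unit sphere of $V\oplus V$ has proper stabilizers. By (F4) it maps equivariantly to $Z$, and hence to $V\setminus\{0\}$. Approximate this map by a polynomial map, average over $G$, and rescale. This gives an equivariant polynomial map $F$ with $\|F\|\ge1$ on the sphere. Set $\mathsf M(y)=\|y\|F(y/\|y\|)$ and $\mathsf M(0)=0$. ∎

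*Proof of Lemma 1.* With $\epsilon_0$ from (F5), fix a polynomial $\varphi$ on $G$ of Haar mean zero that is at least $1$ outside the $\epsilon_0$-ball about the identity. Its translates $(g\varphi)(h)=\varphi(g^{-1}h)$ span a finite-dimensional representation $V_0$ without nonzero fixed vectors. Scale its invariant norm to dominate the supremum norm. Take $V$ and $\mathsf M$ from Lemma 8. None of these choices depends on $n$, $q$ or $N$.

Use the features $\Phi$ with $k=N^4$, and put $\eta=1/(N^2D)$.

**Lexicographic cells.** For a nonempty compact $X\subset\mathbb R^D$ and $s\in\mathbb R$, define
$$c(X,s)=\operatorname*{lexmin}_{y\in X}\Bigl\lfloor\frac{y+s\mathbf 1}{\eta}\Bigr\rfloor,\qquad m(X,s)=\sup\{t\ge0:c(X,s-t)=c(X,s+t)\}.$$
The vector $c(X,s)$ is lexicographically nondecreasing in $s$. Since $c(X,s+\eta)=c(X,s)+\mathbf 1$, the *margin* $m(X,s)$ is at most $\eta/2$. Let $Q(X,s)$ be the cube of all $y$ whose rounded vector equals $c(X,s)$, and put
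$$w(X,s,y)=m(X,s)\,\bigl(\eta-\mathrm{dist}_\infty(y,Q(X,s))\bigr)_+.$$

If $X$ and $X'$ have Hausdorff distance $\Delta$ in $\ell_\infty$, then for all $s$,
$$c(X,s-\Delta)\le c(X',s)\le c(X,s+\Delta).$$
So the two margins differ by at most $\Delta$, and the two cubes coincide unless both margins are at most $\Delta$. In either case,
$$|w(X,s,y)-w(X',s,y')|\le\Delta+\|y-y'\|_\infty.\tag{5}$$

**Some shift has a large margin.** Let $X_P=\{\Phi(g^{-1}P):g\in G\}$. For $s\in[0,\eta]$, the rounded vector of $\Phi(g^\top P)$ is determined by the signs of $O(D/\eta)$ polynomials of degree at most $3k$ in $s$ and the nine entries of $g$. By (F6), $c(X_P,\cdot)$ takes at most $K_1=(qN)^{O(1)}$ values on $[0,\eta]$, uniformly in $P$. By monotonicity, it is constant on an open interval of length $\eta/K_1$.

Let $M$ be the power of two in $[4K_1,8K_1)$, and put $s_j=j\eta/M$ for $0\le j<M$. The middle half of that interval contains some $s_j$. For this $j$,
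$$m(X_P,s_j)\ge\eta/M.\tag{6}$$

**Definition and property 1.** Set
$$w_j(g)=w\bigl(X_P,s_j,\Phi(g^{-1}P)\bigr),\qquad v_j(P)=\int_Gw_j(g)\,g\varphi\,dg.$$
Since $X_P$ depends only on the orbit, $v_j$ is equivariant. By (5) and Lemma 6, it is $O(k)$-Lipschitz.

Combine $v_0,\dots,v_{M-1}$ with $\mathsf M$ in a balanced binary tree, and call the result $v(P)$. Then $\|v(P)\|\ge\max_j\|v_j(P)\|$. The tree has Lipschitz constant at most $\mathrm{Lip}(\mathsf M)^{\log_2M}=M^{O(1)}$, which proves property 1.

**Property 2.** Take $j$ satisfying (6), and $g_0$ with $\Phi(g_0^{-1}P)\in Q(X_P,s_j)$. On the ball of radius $\eta/(6k)$ about $g_0$, we have $w_j\ge\eta^2/(2M)$. Therefore, for an absolute $c_0>0$,
$$\int w_j\,dg\ \ge\ \gamma:=c_0\,\frac{\eta^2}{M}\Bigl(\frac\eta k\Bigr)^3.$$

Let $U=\{g:w_j(g)>0\}$. Suppose first that $U$ misses the $\epsilon_0$-ball about some $h$. Evaluating the function $v_j(P)$ at $h$ then gives $\|v(P)\|\ge\gamma$.

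Otherwise $S=UU^{-1}$ satisfies the hypothesis of (F5). By (1), the function $\ell(g)=\mathrm{EMD}(gP,P)$ is subadditive and 1-Lipschitz. For $g,g'\in U$, the vectors $\Phi(g^{-1}P)$ and $\Phi(g'^{-1}P)$ are within $3\eta$ in $\ell_\infty$. Lemma 6 gives
$$\ell(g'g^{-1})=\mathrm{EMD}(g^{-1}P,g'^{-1}P)\le2\sqrt{3/k}+3D\eta\le7/N^2.$$
By (F5), $\ell\le1/N+O(N^{-2}\log^4N)=O(1/N)$ on all of $G$. So the orbit has diameter $O(1/N)$.

**Property 3.** Use Euler angles to divide $G$ into $O(\xi^{-3})$ cells of diameter at most $\xi$, and take one sample from each. Replace $X_P$ by its sampled version and each integral by its Riemann sum. By (5), each $v_j$ changes by $O(k\xi)$. Thus $\xi=(qN)^{-O(1)}$ gives the required accuracy for $v$.

The sampled features cost $n(qN)^{O(1)}$ operations. For a finite set $X$, the function $c(X,\cdot)$ has $O(D|X|)$ possible breakpoints in $[s-\eta,s+\eta]$. Sorting and testing them gives $c$ and $m$ in polynomial time. The tree uses $M-1$ evaluations of the fixed map $\mathsf M$. ∎

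*Proof of Lemma 2.* Cover the unit sphere of $V$ by finitely many tubes $\{u:\mathrm{dist}(u,Gu_i)<\rho_i\}$. Choose each $\rho_i$ so that nearest-point projection onto $Gu_i$ is unique and smooth within distance $2\rho_i$. The stabilizer of $u_i$ is a proper closed subgroup, so it has a finite orbit $S_i\subset S^2$.

For $u$ in the $i$-th tube, let $g_iu_i$ be its nearest point on $Gu_i$. The set $g_iS_i$ does not depend on the choice of $g_i$. Let $\sigma_u$ mix the uniform measures on these sets, with weights proportional to $(\rho_i-\mathrm{dist}(u,Gu_i))_+$.

This map is equivariant and has at most $K=\sum_i|S_i|$ atoms. It is Lipschitz because $G\to Gu_i$ has smooth local sections and the total weight is bounded below. Finding each $g_i$ is an algebraic problem of constant size. ∎

*Proof of Theorem 3.* Increase $K$ if necessary so that $K\ge2$. For $N<2K$, the bound is trivial once $C\ge4K$. The $\mathrm O(3)$ case follows from the $\mathrm{SO}(3)$ case, since $\mathrm O(3)=\mathrm{SO}(3)\times\{\pm\mathrm{Id}\}$ and $W$ is convex.

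Step 1 makes Algorithm 1 exactly invariant, and its output consists of at most $N$ poses of $P$. The running time follows from Lemmas 1 and 2.

For the stability bound, let $e=\mathrm{EMD}(P,P')$, and let $L\ge1$ be the Lipschitz bound from Lemma 1. There are three cases.

**The orbit of $P$ has diameter $O(1/N)$.** Every pose of $P'$ is within $e$ of that orbit. So the outputs are within $e+O(1/N)$.

**$e>\gamma/(2L)$.** The outputs are within $2\le4Le/\gamma$.

**Neither holds.** Then $\|v(P)\|\ge\gamma$ and $\|v(P')\|\ge\gamma/2$. Step 1 preserves these norms, so both inputs reach Step 4. The computed directions $\tilde v/\|\tilde v\|$ have error at most $1/N$.

By Lemma 2 and (2), $\mathcal C(P)$ is within $O(1/N)$ of $\sigma_{v(P)/\|v(P)\|}\star P$. This measure depends only on the orbit, so the pose chosen in Step 1 does not affect it. The same holds for $P'$. By Lemma 2 and (2) again, the two measures are within $e+O(Le/\gamma)$ of each other.

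Since $L/\gamma\le(qN)^{O(1)}$, the bound holds in all three cases. ∎
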